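\documentclass[10pt, conference, letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{trace}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf On data-driven control beyond the S-procedure: informativity of input-output data with arbitrary convex cross-covariance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
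\maketitle

\begin{abstract}
In this paper we extend informativity-based output-feedback design from one quadratic cross-covariance bound to any compact convex bound, with no rank or Slater condition. For a fixed number of outputs, polynomially many convex programs give one of two outcomes. Either a controller is found that stabilizes all systems compatible with the data, or the common Lyapunov inequality is shown to have no solution with a prescribed margin on an $\eps$-enlargement of this set of systems. The number of programs is polynomial in the lag, the number of inputs and $1/\eps$, and logarithmic in the inverse margin. For one output no enlargement is needed, at the cost of a second logarithmic factor. The result with enlargement also holds for $\mathcal H_\infty$ and $\mathcal H_2$ control. The controllers are certified in the frequency domain and need not admit a common Lyapunov function. Examples show that the method can succeed where the matrix S-lemma fails, even for one quadratic bound.
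\end{abstract}

\section{Introduction}
A noisy experiment does not single out one model of a plant. Together with prior knowledge of the noise it determines a set of models, and the data are informative for control if one controller works for the whole set \cite{informativity}. The usefulness of this notion depends on which kinds of prior knowledge a design method can handle.

The case of one quadratic matrix inequality on the noise is well understood. Using the matrix S-lemma of \cite{slemma}, Steentjes, Lazar and Van den Hof \cite[Theorem~1]{source} obtained a linear matrix inequality (LMI) that is sufficient for quadratic stabilization from input-output data with a quadratic cross-covariance bound. Necessary and sufficient conditions for one quadratic bound were subsequently developed in \cite{qmi,behavioral,kaminaga,kristovic}.

Much prior knowledge has a different form. The original cross-covariance bounds of \cite{hakvoort} are entrywise, magnitude bounds constrain each sample, and several bounds may be known at once. For input-state data with entrywise bounds, an exact test is given in \cite{polyhedral}. It has one LMI for each vertex of a polytope of systems, and there can be exponentially many vertices. Alternatives use one multiplier per constraint \cite{bisoffi,berberich}, an outer approximation of the noise set \cite{huang}, or the stronger requirement of superstability \cite{miller}. These are conservative, and \cite{huang} notes the absence of tractable exact conditions for instantaneous bounds. In robust control, the convex parametrization of \cite{rantzer} is exact for rank-one uncertainty, but it is infinite-dimensional. The fixed-order method of \cite{henrion} depends on the choice of a central polynomial.

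In this paper, we allow \emph{any compact convex} cross-covariance bound. When the data are informative for quadratic stabilization, our procedure finds a stabilizing controller in the class used in \cite{source}. For a fixed number of outputs it needs polynomially many convex programs, provided that informativity holds with a margin on an $\eps$-enlargement of the set of systems (Theorem~\ref{thm:main}). For one output the enlargement is removed (Theorem~\ref{thm:single}). The procedure certifies stability of all compatible systems, but not the existence of a common Lyapunov function. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time method can neither supply the latter certificate nor allow an unrestricted number of outputs (Proposition~\ref{prop:hard}).

We search for a common Lyapunov function by the ellipsoid method \cite{gls}, cf.\ \cite{kanev} for its use in robust control, and stop as soon as the current controller is provably stabilizing. This is the round-or-cut strategy of combinatorial optimization \cite{carr}. Certifying stability by positive realness is the idea behind \cite{rantzer,henrion}. The new ingredients are Lemmas~\ref{lem:net} and~\ref{lem:polytope}, which reduce the stopping test to a short list of linear inequalities in the unknown system.

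\emph{Notation.} The unit circle is $\T$, $\He X:=(X+X^*)/2$, $|x|$ is the Euclidean norm and $|x|_X^2:=x^*Xx$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix is stable if its spectral radius is less than one. Constants in $O(\cdot)$ are absolute.

\section{Input-output data: convex cross-covariance bounds}
As in \cite{source}, the plant is $A(q^{-1})y(t)=B(q^{-1})u(t)+e(t)$, with $p\ge1$ outputs, $m\ge1$ inputs, $A(0)=I$, and polynomial matrices of degree at most $l\ge1$. Let $n:=(p+m)l$ and
\[
\zeta(t):=\col(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)).
\]
Collect the unknown coefficients in $\Theta\in\R^{p\times(n+m)}$, so that $y(t)=\Theta\col(\zeta(t),u(t))+e(t)$. Then
\begin{equation}\label{eq:sys}
\zeta(t+1)=(J+H\Theta)\col(\zeta(t),u(t))+He(t),
\end{equation}
where $H:=\col(I_p,0)$ and the known binary matrix $J$ shifts the past samples and stores $u(t)$. The samples of $y,\zeta,u,e$ at $t=0,\dots,N-1$ form the columns of $Y_-,Z_-,U_-,E_-$. With $\Phi:=\col(Z_-,U_-)$ we have $Y_-=\Theta\Phi+E_-$.

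\subsection{Cross-covariance noise bounds}
Let $R_-\in\R^{M\times N}$ contain the samples of an instrumental signal. The prior knowledge is
\begin{equation}\label{eq:noise}
E_-R_-^\top\in\mathcal N,\qquad \mathcal N\subset\R^{p\times M}\text{ compact and convex}.
\end{equation}
This includes the quadratic bound of \cite{source}, entrywise bounds, instantaneous bounds ($R_-=I$), and combinations of these, by stacking the instruments. With $G:=\Phi R_-^\top$, the compatible systems form the set
\[
\Sigma:=\{\Theta\mid Y_-R_-^\top-\Theta G\in\mathcal N\},
\]
which contains the true system. The rank of $G$ is arbitrary. The set $\Sigma_0:=\{\Theta\in\Sigma\mid\Theta=\Theta GG^\dagger\}$ is compact and convex, and
\begin{equation}\label{eq:split}
\Sigma=\Sigma_0+\{\Theta'\mid\Theta'G=0\}.
\end{equation}
For $\eps\in(0,1]$ we define the enlargement
\[
\Sigma^\eps:=\{\Theta+\eps(\Theta-\Theta')\mid\Theta,\Theta'\in\Sigma\}\supseteq\Sigma,
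\]
and likewise $\Sigma_0^\eps$. If $\mathcal N$ is symmetric about a point, all systems in $\Sigma^\eps$ are compatible with the bound obtained by dilating $\mathcal N$ by $1+2\eps$ about that point.

A \emph{query} is the computation of a maximizer of a linear function over $\Sigma_0$. It is a convex program in $p(n+m)$ variables: a linear program for entrywise bounds, and a semidefinite program for finitely many bounds of the type in \cite{source}. Our procedures use $\mathcal N$ only through queries. Their other steps are linear algebra and root finding for univariate polynomials. The number and size of these steps are polynomial in the data dimensions and the stated query bounds. We assume exact real arithmetic throughout.

\begin{lemma}\label{lem:spanner}
Let $k:=1+p(n+m)$. With $O(k^2\log k)$ queries one finds $\Theta_1,\dots,\Theta_\kappa\in\Sigma_0$, $\kappa\le k$, such that every $\Theta\in\Sigma_0$ equals $\sum_ic_i\Theta_i$ with $\sum_ic_i=1$ and $|c_i|\le2$.
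\end{lemma}
\begin{proof}
Consider a compact set that spans $\R^\kappa$. By \cite{spanner}, $O(\kappa^2\log(2\kappa))$ linear optimizations over the set yield $\kappa$ of its points that generate every other point with coefficients in $[-2,2]$. Apply this to $\{(1,\Theta)\mid\Theta\in\Sigma_0\}$ within its linear span. To find the span, repeatedly maximize and minimize in a direction orthogonal to all points and normals found so far. Each of the $k$ rounds gives a new independent point or a new normal.
\end{proof}

We fix these systems and set $\bar\Theta:=\kappa^{-1}\sum_i\Theta_i$. We also fix a number $\rho$ with $\rho\ge1+\|J+H\Theta\|$ on $\Sigma_0$, for instance $\rho=1+2\sum_i\|J+H\Theta_i\|$.

\subsection{Output-feedback control}
The controllers in \cite{source} are the strictly proper difference equations of lag $l$, that is, $u(t)=K\zeta(t)$ with $K\in\R^{m\times n}$. The closed-loop matrix is
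\[
A_\Theta:=(J+H\Theta)\col(I,K).
\]
Only its first $p$ rows depend on $\Theta$, which has the following consequence.

\begin{lemma}\label{lem:subspace}
Let $A_{\bar\Theta}$ be stable and $V(\lambda):=\operatorname{adj}(\lambda I-A_{\bar\Theta})H$. For every $\lambda\in\T$ and every $\Theta$, the matrix $V(\lambda)$ has rank $p$ and
\[
\im V(\lambda)=\{x\in\C^n\mid(\lambda I-A_\Theta)x\in\im H\}.
\]
If $A_\Theta x\ne\lambda x$ for all $\Theta\in\Sigma_0$, $\lambda\in\T$ and nonzero $x\in\im V(\lambda)$, then $A_\Theta$ is stable for all $\Theta\in\Sigma_0$.
\end{lemma}
\begin{proof}
The first claim is clear for $\Theta=\bar\Theta$, and $\im(A_\Theta-A_{\bar\Theta})\subseteq\im H$. Under the last hypothesis no $A_\Theta$ with $\Theta\in\Sigma_0$ therefore has an eigenvalue on $\T$. The spectral radius is continuous and $\Sigma_0$ is connected, so it stays below one.
\end{proof}

\section{Informativity for stabilization}
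\subsection{Informativity of input-output data}
\begin{definition}
The data are \emph{informative for stabilization} if some $K$ makes $A_\Theta$ stable for all $\Theta\in\Sigma$. They are \emph{informative for quadratic stabilization} if some $K$ and $P\succ0$ satisfy $A_\Theta PA_\Theta^\top\prec P$ for all $\Theta\in\Sigma$.
\end{definition}

Write $W:=\col(P,L)$ and $K=LP^{-1}$. The quadratic notion asks for a $W$ with $P=P^\top$ such that
\begin{equation}\label{eq:lyap}
\mathcal M_\Theta(W):=\begin{bmatrix}P&(J+H\Theta)W\\ \star&P\end{bmatrix}\succ0
\end{equation}
on $\Sigma$. We also use the condition
\begin{equation}\label{eq:spr}
\mathcal S_\Theta(W,\lambda):=\He\big(P-\bar\lambda(J+H\Theta)W\big)\succ0\quad\forall\lambda\in\T,
\end{equation}
in which $P$ is real but, as in \cite{oliveira}, need not be symmetric. A solution of either inequality has \emph{margin} $\beta\in(0,1]$ on a set of systems if $\|W\|_F\le1/\beta$ and the left-hand side is $\succeq\beta I$ throughout that set.

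For $v=\col(\lambda\eta,-\eta)$ we have $v^*\mathcal M_\Theta v=2\eta^*\mathcal S_\Theta\eta$. Hence a solution of \eqref{eq:lyap} solves \eqref{eq:spr} with the same margin. Section~\ref{sec:examples} shows that \eqref{eq:spr} is strictly weaker.

Every solution of \eqref{eq:spr} on $\Sigma$ lies in the subspace
\[
\mathcal L:=\{W\mid\im W\subseteq\im G\}.
\]
Indeed, if $\Theta'G=0$, positivity along the lines in \eqref{eq:split} forces $\He(\bar\lambda H\Theta'W)=0$, and $\lambda=1,\mathrm i$ give $\Theta'W=0$. Conversely, for $W\in\mathcal L$ the matrices $\mathcal M_\Theta$, $\mathcal S_\Theta$ and $A_\Theta$ depend on $\Theta$ only through $\Theta GG^\dagger$. It therefore suffices to work with $W\in\mathcal L$ and $\Theta\in\Sigma_0$. Note that $\dim\mathcal L\le2n^2$.

The search over $W$ uses the following standard argument.

\begin{lemma}\label{lem:cut}
Let $\mathcal F$ be a family of affine functions with Lipschitz constant $\Lambda\ge1$ on a Euclidean space of dimension $\nu$, and let $\beta\in(0,1]$. Suppose a test takes any $W$ with $|W|\le2/\beta$ and either accepts it or returns $f\in\mathcal F$ with $f(W)<\beta/2$. After $O(1+\nu^2\log(2\Lambda/\beta))$ tests, one has either an accepted point, or a proof that no $W^\circ$ with $|W^\circ|\le1/\beta$ satisfies $f(W^\circ)\ge\beta$ for all $f\in\mathcal F$.
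\end{lemma}
\begin{proof}
Run the central-cut ellipsoid method \cite{gls} from the ball of radius $2/\beta$. A center outside this ball is separated from the ball. Any other center is tested. If it is rejected, keep the half in which $f$ is at least its value at the center, or stop if $f$ is constant. If $W^\circ$ exists, the ball of radius $\beta/(2\Lambda)$ around it survives every cut. Each cut multiplies the volume by at most $e^{-1/(2\nu+2)}$. More than $2\nu(\nu+1)\ln(4\Lambda/\beta^2)$ cuts thus exclude $W^\circ$.
\end{proof}

The next lemma supplies the test. Its bound does not depend on the conditioning of the matrices involved.

\begin{lemma}\label{lem:net}
Let $F_\Theta(\lambda)$, $\lambda\in\T$, be Hermitian of size $d\le2p$ and affine in $\Theta$, with entries that are trigonometric polynomials of degree at most $n$. Assume that $F_{\Theta_i}\succ0$ on $\T$ for $i=1,\dots,\kappa$, and let $\eps\in(0,1]$. One can construct at most $n^{O(d)}\eps^{1-2d}$ pairs $(\lambda,w)$, $w\neq0$, with the following property. If $\Theta\in\Sigma_0$ satisfies
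\begin{equation}\label{eq:test}
w^*F_{\Theta+\eps(\Theta-\bar\Theta)}(\lambda)w\ge0
\end{equation}
for all these pairs, then $F_\Theta\succ0$ on $\T$.
\end{lemma}
\begin{proof}
\emph{Normalization.} For $a=1,\dots,d$, let $v_a(\lambda)$ be the last column of the adjugate of the leading $a\times a$ block of $F_{\bar\Theta}(\lambda)$, padded with zeros. These vectors are nonzero, have degree at most $(d-1)n$, and are orthogonal with respect to $F_{\bar\Theta}\succ0$. Let $\Psi$ have the columns $v_a/(v_a^*F_{\bar\Theta}v_a)^{1/2}$, and put $\hat F_\Theta:=\Psi^*F_\Theta\Psi$. Then $\hat F_{\bar\Theta}=I$, $\hat F_{\Theta_i}\succ0$ and $\sum_i\hat F_{\Theta_i}=\kappa I$. By Lemma~\ref{lem:spanner},
\begin{equation}\label{eq:bounded}
\|\hat F_{\Theta_i}\|\le\kappa,\qquad\|\hat F_\Theta\|\le2\kappa\quad(\Theta\in\Sigma_0).
\end{equation}

\emph{Frequencies.} Consider the real and imaginary parts of the entries of all $\hat F_{\Theta_i}$. Each of these $2d^2\kappa$ functions has the form $f_1/\sqrt{f_2}$, for real trigonometric polynomials $f_1$ and $f_2>0$ of degrees at most $2dn$ and $4dn$. It can take the value $c$ only at zeros of $f_1^2-c^2f_2$. If this polynomial vanishes identically, the function is constant by continuity. A nonconstant function thus takes each value at most $8dn$ times.

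Let $\tau:=\eps/(32\kappa d)$. The frequency grid consists of $\lambda=1$ and all points where one of the nonconstant functions is an integer multiple of $\tau$. By \eqref{eq:bounded} it has $O(d^4\kappa^3n/\eps)$ points. Between neighboring grid points, each function stays in an interval of length $\tau$. So for each $\lambda\in\T$ there is a grid point $\lambda'$ with $\|\hat F_{\Theta_i}(\lambda)-\hat F_{\Theta_i}(\lambda')\|\le2d\tau$ for all $i$. By Lemma~\ref{lem:spanner},
\begin{equation}\label{eq:freq}
\|\hat F_\Theta(\lambda)-\hat F_\Theta(\lambda')\|\le4\kappa d\tau=\eps/8\quad(\Theta\in\Sigma_0).
\end{equation}

\emph{Directions.} Take all vectors in $\C^d$ with one entry equal to $1$ and the other entries on a grid of mesh at most $\eps/(32\kappa\sqrt d)$ in $[-1,1]+\mathrm i[-1,1]$, and normalize them. Normalization is nonexpansive outside the open unit ball. Hence every unit vector $\xi$ is, up to a phase, within $\eps/(32\kappa)$ of one of these directions $\xi'$. There are $d\cdot O(\kappa\sqrt d/\eps)^{2d-2}$ directions.

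We use the pairs $(\lambda',\Psi(\lambda')\xi')$. Their number is as claimed, because $\kappa\le3n^2$, $d\le2n$ and $n\ge2$. For these pairs, \eqref{eq:test} reads $\xi'^*\hat F_\Theta(\lambda')\xi'\ge\eps/(1+\eps)$. With \eqref{eq:bounded} and \eqref{eq:freq} we obtain
\[
\xi^*\hat F_\Theta(\lambda)\xi\ge\frac\eps2-\frac\eps8-4\kappa\cdot\frac{\eps}{32\kappa}=\frac\eps4
\]
for all $\lambda\in\T$ and all unit vectors $\xi$.
\end{proof}

\begin{thm}\label{thm:main}
Consider any bound \eqref{eq:noise}, and let $\eps,\beta\in(0,1]$. There is a procedure that makes at most
\[
n^{O(p)}\,\eps^{1-2p}\log(2\rho/\beta)
\]
queries and returns one of the following:
\begin{itemize}
\item[(i)] a gain $K$ such that $A_\Theta$ is stable for all $\Theta\in\Sigma$;
\item[(ii)] a proof that neither \eqref{eq:spr} nor \eqref{eq:lyap} has a solution with margin $\beta$ on $\Sigma^\eps$.
\end{itemize}
\end{thm}
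\begin{proof}
Apply Lemma~\ref{lem:cut} on $\mathcal L$ to the functions $\eta^*\mathcal S_\Theta(\cdot,\lambda)\eta$ with $|\eta|=1$, $\lambda\in\T$ and $\Theta\in\Sigma_0^\eps$. Since $\|J+H\Theta\|\le3(\rho-1)$ on $\Sigma_0^\eps$, we can take $\Lambda=3\rho$. The test of a given $W$ has two steps.

First, check that $\mathcal S_{\Theta_i}(W,\cdot)\succ0$ on $\T$ for all $i$, by evaluating it at $\lambda=1$ and locating the zeros of its determinant. A failure gives a function in the family that is nonpositive at $W$, and we return it. Otherwise $\mathcal S_{\bar\Theta}(W,\lambda)\succ0$ on $\T$, and hence for $|\lambda|\le1$ by convexity. Taking $\lambda=0$ shows that $P$ is invertible, so $K:=LP^{-1}$ is defined and
\[
\mathcal S_\Theta(W,\lambda)=\He\big((I-\bar\lambda A_\Theta)P\big).
\]
Thus $I-\bar\lambda A_{\bar\Theta}$ is nonsingular for $|\lambda|\le1$, and $A_{\bar\Theta}$ is stable.

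Second, take $V$ from Lemma~\ref{lem:subspace}, put $\Xi:=P^{-1}V$, and define
\[
F_\Theta(\lambda):=\Xi(\lambda)^*\mathcal S_\Theta(W,\lambda)\Xi(\lambda).
\]
The polynomial matrix $\Xi$ has degree at most $n-1$ and full column rank on $\T$. So Lemma~\ref{lem:net} applies with $d=p$. For each of its pairs, one query minimizes the left-hand side of \eqref{eq:test} over $\Theta\in\Sigma_0$. A negative minimum gives a function in the family that is negative at $W$, with $\eta$ proportional to $\Xi(\lambda)w$, and we return it. If no minimum is negative, we accept $W$.

For an accepted $W$ we have $F_\Theta\succ0$ on $\T$ for all $\Theta\in\Sigma_0$. For $x=V(\lambda)w\ne0$ this means that
\[
\Re\,(P^{-1}x)^*(I-\bar\lambda A_\Theta)x>0,
\]
so $A_\Theta x\neq\lambda x$. Lemma~\ref{lem:subspace} and $W\in\mathcal L$ give (i). The other outcome of Lemma~\ref{lem:cut} gives (ii), since all solutions on $\Sigma^\eps$ lie in $\mathcal L$. There are $O(n^4\log(2\rho/\beta))$ tests of $n^{O(p)}\eps^{1-2p}$ queries each.
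\end{proof}

\begin{corollary}\label{cor:complete}
Suppose that the data are informative for quadratic stabilization or, more generally, that \eqref{eq:spr} has a solution on $\Sigma$. Then running the procedure with $\eps=\beta=2^{-j}$, $j=1,2,\dots$, yields a gain that stabilizes all of $\Sigma$ after finitely many queries.
\end{corollary}
\begin{proof}
A solution lies in $\mathcal L$, and $\Sigma_0\times\T$ is compact. The solution therefore has margin $\beta$ on $\Sigma^\eps$ for all small $\eps$ and $\beta$, which excludes (ii).
\end{proof}

In particular, a controller is found whenever the LMI of \cite[Theorem~1]{source} is feasible. The same holds for every vertex or multiplier condition that implies quadratic stabilization by $u=K\zeta$. The numbers of samples, instruments and noise constraints affect the size of a query, but do not appear in the bound on the number of queries.

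\subsection{Informativity of single-output data}
For $p=1$, the systems that satisfy \eqref{eq:lyap} for a given $W$ are described by a ball in suitable coordinates. Approximating a ball closely takes exponentially many half-spaces. We show that polynomially many suffice to enclose it \emph{within the stability region}.

\begin{lemma}\label{lem:polytope}
Let $A_c\in\R^{n\times n}$ and $h\in\R^n$ satisfy $\|A_c\|<1$, $|h|=1$ and $h^\top A_c=0$. Let $\Gamma:=(I-A_c^\top A_c)^{1/2}$ and $\mu\in(0,\frac12]$. One can construct a set $\mathcal V\subset\R^n$ of $O(n^{5/2}\log(1/\mu))$ vectors such that $A_c+h\delta^\top\Gamma$ is stable for every $\delta\in\R^n$ with
\begin{equation}\label{eq:facets}
\delta^\top v\le(1-\mu)|v|\quad\text{for all }v\in\mathcal V.
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda=e^{\mathrm i\omega}$ put
\[
x:=(\lambda I-A_c)^{-1}h,\qquad g:=\Gamma x,\qquad\varphi:=g^\top g.
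\]
The number $\lambda$ is an eigenvalue of $A_c+h\delta^\top\Gamma$ if and only if $\delta^\top g=1$. The set \eqref{eq:facets} is convex and contains $0$, so it suffices to exclude this equation for all $\omega$. Primes denote derivatives with respect to $\omega$.

\emph{Step 1: the speed of $g$.} From $A_cx=\lambda x-h$ and $h^\top A_c=0$ we get $x^*h=\lambda$ and
\[
x^*\Gamma^2=x^*-(\lambda x-h)^*A_c=\bar\lambda x^*(\lambda I-A_c).
\]
Hence $|g|^2=\bar\lambda x^*h=1$. Since $g'=-\mathrm i\lambda\Gamma(\lambda I-A_c)^{-1}x$, also
\begin{equation}\label{eq:speed}
g^*g'=-\mathrm i|x|^2,\qquad|g'|^2\le b\,|x|^2,
\end{equation}
where $b:=\|\Gamma(\lambda I-A_c)^{-1}\|_F^2$. By Parseval's identity,
\[
\int_0^{2\pi}b\,d\omega=2\pi\sum_{k\ge0}\tr\big((A_c^\top)^k\Gamma^2A_c^k\big)=2\pi n.
\]

\emph{Step 2: $g$ moves little while it is nearly real.} For $\sigma\in(0,2]$ let $\Omega_\sigma:=\{\omega\mid|1-\varphi|\le\sigma\}$. On this set $|g-\bar g|^2=2-2\Re\varphi\le2\sigma$. Take imaginary parts in $g^*g'=\varphi'/2+(\bar g-g)^\top g'$. By \eqref{eq:speed},
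\[
|g'|^2\le b\big(\tfrac12|\Im\varphi'|+\sqrt{2\sigma}\,|g'|\big)\quad\text{on }\Omega_\sigma,
\]
and therefore $|g'|\le\sqrt{2\sigma}\,b+(b\,|\Im\varphi'|/2)^{1/2}$ on $\Omega_\sigma$.

Both $\Im\varphi$ and $|1-\varphi|^2$ are real trigonometric polynomials of degree at most $2n$, divided by $|\det(\lambda I-A_c)|^4$. Each is constant or takes every value at most $4n$ times. So $\Omega_\sigma$ has at most $4n$ components on the circle. Since $|\Im\varphi|\le\sigma$ there, $\int_{\Omega_\sigma}|\Im\varphi'|\,d\omega\le8n\sigma$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:length}
\int_{\Omega_\sigma}|g'|\,d\omega\le2\pi n\sqrt{2\sigma}+n\sqrt{8\pi\sigma}\le14n\sqrt\sigma.
\end{equation}

\emph{Step 3: construction.} Use the levels $\sigma=2,1,\frac12,\dots$, ending with the first $\sigma\le\mu$. At level $\sigma$ let $s:=\sqrt{\sigma/6}$. Traverse each component of $\Omega_\sigma$. Mark the initial value of $g$, and mark a new value whenever $g$ reaches distance $s/\sqrt n$ from the previous mark. By \eqref{eq:length} there are $O(n^{3/2})$ marks. For each mark $g_0$, include in $\mathcal V$ the $6n$ vectors
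\[
\Re(e^{\mathrm i\vartheta}g_0)\pm s\,\mathbf e_k,\qquad\vartheta\in\{0,\pm\tfrac\pi4\},\quad k=1,\dots,n,
\]
where $\mathbf e_k$ are the standard unit vectors. This gives the stated size.

\emph{Step 4: verification.} Suppose that $\delta$ satisfies \eqref{eq:facets} and that $\delta^\top g=1$ at some $\omega\in\Omega_\sigma$, where $\sigma$ is one of the levels. Choose a mark $g_0$ of this level with $|g-g_0|\le s/\sqrt n$. For $\vartheta\in\{0,\pm\pi/4\}$, the vector $a:=\Re(e^{\mathrm i\vartheta}g)$ is within $\ell_1$-distance $s$ of $a_0:=\Re(e^{\mathrm i\vartheta}g_0)$. It is thus a convex combination $\sum_j\alpha_jv_j$ of the vectors $a_0\pm s\mathbf e_k$, and
\[
\textstyle\sum_j\alpha_j|v_j|^2=|a|^2+s^2-|a-a_0|^2\le|a|^2+s^2.
\]
Because $\delta$ is real, it follows that
\begin{equation}\label{eq:local}
0<\cos\vartheta=\delta^\top a\le(1-\mu)\sqrt{|a|^2+s^2}.
\end{equation}
Now $|a|^2=\frac12(1+\Re(e^{2\mathrm i\vartheta}\varphi))$. Squaring \eqref{eq:local} gives $\Re(e^{2\mathrm i\vartheta}(1-\varphi))\le2s^2$. The three values of $\vartheta$ and $\Re\varphi\le1$ imply
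\[
|1-\varphi|\le2\sqrt2\,s^2<\sigma/2.
\]
So $\omega\in\Omega_{\sigma/2}$. Since $\Omega_2$ is the whole circle, induction places every solution of $\delta^\top g=1$ in the set of the last level. There, \eqref{eq:local} with $\vartheta=0$ gives $1\le(1-\mu)^2(1+\mu/6)$, which is false.
\end{proof}

\begin{thm}\label{thm:single}
Let $p=1$, consider any bound \eqref{eq:noise}, and let $\beta\in(0,1]$. There is a procedure that makes
\[
O\big(n^{13/2}\log^2(2\rho/\beta)\big)
\]
queries and returns either a gain $K$ such that $A_\Theta$ is stable for all $\Theta\in\Sigma$, or a proof that \eqref{eq:lyap} has no solution with margin $\beta$ on $\Sigma$ itself.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:cut} on $\{W\in\mathcal L\mid P=P^\top\}$ to the functions $\eta^\top\mathcal M_\Theta(\cdot)\eta$ with $|\eta|=1$ and $\Theta\in\Sigma_0$, taking $\Lambda=\rho$. To reject $W$, it is enough to find $\Theta\in\Sigma_0$ that violates
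\begin{equation}\label{eq:half}
\mathcal M_\Theta(W)\succeq\tfrac\beta2I.
\end{equation}
First try $\Theta_1$. If it satisfies \eqref{eq:half}, then $\frac\beta2I\preceq P\preceq\frac2\beta I$. Put $K:=LP^{-1}$, $\mu:=\beta^2/4$ and $\tilde A_\Theta:=P^{-1/2}A_\Theta P^{1/2}$. For any $\Theta$, \eqref{eq:half} implies $\mathcal M_\Theta\succeq\mu\diag(P,P)$, and hence $\|\tilde A_\Theta\|\le1-\mu$.

Let $h:=P^{-1/2}H/|P^{-1/2}H|$. The matrix $A_c:=(I-hh^\top)\tilde A_\Theta$ does not depend on $\Theta$, and $\Theta=\Theta_1$ shows that $\|A_c\|<1$. With $\Gamma$ as in Lemma~\ref{lem:polytope},
\[
\tilde A_\Theta=A_c+h\delta_\Theta^\top\Gamma,\qquad\delta_\Theta:=\Gamma^{-1}\tilde A_\Theta^\top h,
\]
where $\delta_\Theta$ is affine in $\Theta$. Since $\Gamma^2\preceq I$, \eqref{eq:half} implies
\[
\Gamma(I-\delta_\Theta\delta_\Theta^\top)\Gamma=I-\tilde A_\Theta^\top\tilde A_\Theta\succeq\big(1-(1-\mu)^2\big)\Gamma^2,
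\]
that is, $|\delta_\Theta|\le1-\mu$.

For each $v\in\mathcal V$, maximize $\delta_\Theta^\top v$ over $\Sigma_0$. If a maximum exceeds $(1-\mu)|v|$, its maximizer violates \eqref{eq:half} and we reject. Otherwise we accept, and Lemma~\ref{lem:polytope} and $W\in\mathcal L$ show that $K$ stabilizes all of $\Sigma$. There are $O(n^4\log(2\rho/\beta))$ tests of $O(n^{5/2}\log(2/\beta))$ queries each.
\end{proof}

\begin{remark}
An accepted $W$ need not solve \eqref{eq:lyap} on $\Sigma$. Conversely, the negative outcomes of Theorems~\ref{thm:main} and~\ref{thm:single} concern \eqref{eq:lyap} and \eqref{eq:spr} only. They do not exclude a stabilizing controller that has neither certificate.
\end{remark}

\section{Including performance specifications}
Let $z(t)=C_z\col(\zeta(t),u(t))$ be a performance output and put $C_K:=C_z\col(I,K)$. The closed-loop map from $e$ to $z$ is $T_\Theta(\lambda):=C_K(\lambda I-A_\Theta)^{-1}H$. For $\gamma>0$ and symmetric $P$ and $Z$, consider
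\begin{gather}
\mathcal P_\Theta:=\begin{bmatrix}P-\alpha HH^\top&(J+H\Theta)W&0\\ \star&P&W^\top C_z^\top\\0&\star&I\end{bmatrix}\succ0,\label{eq:perf}\\
\begin{bmatrix}Z&H^\top\\H&P\end{bmatrix}\succ0,\qquad\gamma^2-\tr Z>0.\label{eq:trace}
\end{gather}
Up to Schur complements and a scaling of $P$, the notions in \cite{source} read as follows.

\begin{definition}
The data are \emph{informative for common $\mathcal H_\infty$ control} with performance $\gamma$ if \eqref{eq:perf} with $\alpha=\gamma^{-2}$ has a solution on $\Sigma$. They are \emph{informative for common $\mathcal H_2$ control} with performance $\gamma$ if \eqref{eq:perf}--\eqref{eq:trace} with $\alpha=0$ have a solution on $\Sigma$.
\end{definition}

Margins are defined as before, with $(W,Z)$ as the variable in the $\mathcal H_2$ case.

\begin{thm}\label{thm:perf}
Consider any bound \eqref{eq:noise}, and let $\eps,\beta\in(0,1]$ and $\Lambda:=3\rho+\|C_z\|+p$. Let $d=p$ in the $\mathcal H_\infty$ case and $d=2p$ in the $\mathcal H_2$ case. With at most $n^{O(p)}\eps^{1-2d}\log(2\Lambda/\beta)$ queries one obtains one of the following:
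\begin{itemize}
\item[(i)] a gain $K$ such that, for all $\Theta\in\Sigma$, $A_\Theta$ is stable and the respective norm of $T_\Theta$ is less than $\gamma$;
\item[(ii)] a proof that the respective inequalities have no solution with margin $\beta$ on $\Sigma^\eps$.
\end{itemize}
\end{thm}
\begin{proof}
Since \eqref{eq:perf} implies \eqref{eq:lyap}, we may restrict $W$ to $\mathcal L$. Apply Lemma~\ref{lem:cut} to the quadratic forms of the respective inequalities at unit vectors, with $\Theta\in\Sigma_0^\eps$. They have Lipschitz constant $\Lambda$, and $\nu\le3n^2$.

The test first checks $\mathcal P_{\Theta_i}\succ0$ for all $i$, and \eqref{eq:trace} in the $\mathcal H_2$ case. If these hold, then $X:=P^{-1}\succ0$ and $A_{\bar\Theta}$ is stable for $K:=LX$. For $w,v\in\C^p$ put
\[
x:=V(\lambda)w,\qquad\xi:=\lambda x+Hv,\qquad z:=C_Kx,
\]
where $v=0$ in the $\mathcal H_\infty$ case. Let $\Xi(\lambda)$ be the matrix that maps the $d$ free variables to $\eta:=\col(X\xi,-Xx,z)$. It is a polynomial of degree at most $n$ and has full column rank on $\T$. Apply Lemma~\ref{lem:net} to $F_\Theta:=\Xi^*\mathcal P_\Theta\Xi$, as in the second step of the proof of Theorem~\ref{thm:main}. We either reject, or accept with $F_\Theta\succ0$ on $\T$ for all $\Theta\in\Sigma_0$. The query count follows as before.

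It remains to show that acceptance gives (i). Expanding $\eta^*\mathcal P_\Theta\eta>0$ yields, for $x\ne0$,
\begin{equation}\label{eq:diss}
|\xi-A_\Theta x|_X^2+|x|_X^2-|A_\Theta x|_X^2>|z|^2+\alpha|H^\top X\xi|^2.
\end{equation}
With $v=0$ this excludes $A_\Theta x=\lambda x$, so Lemma~\ref{lem:subspace} gives stability. For $e\neq0$ take $x=(\lambda I-A_\Theta)^{-1}He$. This vector lies in $\im V(\lambda)$, and $z=T_\Theta(\lambda)e$.

In the $\mathcal H_\infty$ case, put $s:=\lambda H^\top Xx$. Then \eqref{eq:diss} becomes
\[
|z|^2<2\Re s^*e-\gamma^{-2}|s|^2\le\gamma^2|e|^2,
\]
and compactness of $\T$ gives $\|T_\Theta\|_{\mathcal H_\infty}<\gamma$.

In the $\mathcal H_2$ case, choose $v=-e$, so that $\xi=A_\Theta x$ and $|z|^2<|x|_X^2-|A_\Theta x|_X^2$. By Parseval's identity, the mean of the right-hand side over $\T$ is
\[
\textstyle\sum_{k\ge0}\big(|A_\Theta^kHe|_X^2-|A_\Theta^{k+1}He|_X^2\big)=|He|_X^2.
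\]
Summing over the standard unit vectors $e$ and using \eqref{eq:trace} gives $\|T_\Theta\|_{\mathcal H_2}^2<\tr H^\top XH<\gamma^2$.
\end{proof}

\section{Examples and limitations}\label{sec:examples}
All sets of systems in this section arise from data. Start from rest and place one unit pulse in each of the $p+m$ channels of $(y,u)$, at the times $0,l+1,2(l+1),\dots$, with $N=(p+m)(l+1)$. These data are generated by $\Theta=0$ and $e=y$. The matrix $\col(Y_-,\Phi)$ is a permutation, so $R_-$ can be chosen to give $Y_-R_-^\top=0$ and any $G$. The choice $G=-I$ gives $\Sigma=\mathcal N$. For $p=1$, every polytope containing $0$ results from entrywise bounds, with its constraint normals as the columns of $-G$.

For $p=m=1$ we identify $\theta\in\R^l$ with $\Theta=[\theta^\top\ 0]$. For any $K$, the closed loop is then block lower triangular. Its first diagonal block is the companion matrix $C_\theta$, given by $C_\theta x=\col(\theta^\top x,x_1,\dots,x_{l-1})$. The first diagonal block of $A_\Theta PA_\Theta^\top\prec P$ shows that quadratic stabilization requires a common $X\succ0$ with $C_\theta^\top XC_\theta\prec X$.

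\begin{lemma}\label{lem:ar}
Let $p=m=1$.
\begin{itemize}
\item[(a)] For $c\in(0,1]$, \eqref{eq:lyap} has a solution with margin $c/(2l^2)$ on $\{\theta\mid|\theta|^2\le(1-c)/l\}$.
\item[(b)] Suppose that a random pair $(x,\theta)$ with finitely many values satisfies $\E xx^\top=I$, $\E(\theta^\top x)x=0$ and $\E(\theta^\top x)^2\ge1$. Then \eqref{eq:lyap} has no solution on the set of values of $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $L=0$ and $P^{-1}=X=\diag(l,\dots,1,l,\dots,1)$. Then $|\zeta|_X^2-|A_\Theta\zeta|_X^2\ge c|\zeta|^2\ge(c/l)|\zeta|_X^2$. So $\mathcal M_\Theta\succeq\frac c{2l}\diag(P,P)\succeq\frac c{2l^2}I$, and $\|W\|_F<2$.

(b) We have $\E(C_\theta x)(C_\theta x)^\top\succeq I$. Hence $\E|C_\theta x|_X^2\ge\E|x|_X^2$ for every $X\succ0$.
\end{proof}

\subsection{One quadratic bound}
Let $p=m=1$ and $l=2$, and write $C_\tau$ for the companion matrix of $\theta=\tau\col(1,-1)$. The matrix $C_0$ maps $(2,1)$ to $(0,2)$, and $C_{8/9}$ maps $(2,-7)$ to $(8,2)$. For every symmetric $X$,
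\[
15\big(|(0,2)|_X^2-|(2,1)|_X^2\big)+|(8,2)|_X^2-|(2,-7)|_X^2=0.
\]
So no set containing the segment $0\le\tau\le8/9$ can be quadratically stabilized.

Now let $P_0:=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Since $C_1P_0C_1^\top=P_0$, we have $\He(P_0-\bar\lambda C_1P_0)\succeq0$ on $\T$. Moreover,
\[
\He(P_0-\bar\lambda C_0P_0)=\begin{bmatrix}2&1-\lambda\\1-\bar\lambda&2-\Re\lambda\end{bmatrix}\succ0,
\]
as its determinant is $2$. By convexity, $P=\diag(P_0,P_0)$ and $L=0$ solve \eqref{eq:spr} on the segment, and hence on a thin solid ellipsoid that contains it. Take this ellipsoid as $\mathcal N$, with $G=-I$. This is a bound of the type in \cite{source}. The LMI of \cite[Theorem~1]{source} is infeasible, whereas Corollary~\ref{cor:complete} yields a stabilizing controller.

\subsection{Many entrywise bounds}
Let $p=m=1$, and let the unit vectors $g_j$ form a $\frac12$-net of the sphere in $\R^l$. Let the bounds state that $|g_j^\top\theta|\le c$ for all $j$ and that the input coefficients vanish. Then $|\theta|\le2c$ on $\Sigma$. By Lemma~\ref{lem:ar}(a), Theorem~\ref{thm:single} with a small enough $\beta$ finds a controller whenever $c<1/(2\sqrt l)$.

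The S-procedure with one multiplier per squared constraint proves \eqref{eq:lyap} on the set defined by the weighted sum of the constraints. This set contains $\{\theta\mid\theta^\top Q\theta\le c^2\}$ for some $Q\succeq0$ with $\tr Q\le1$. Choose an orthonormal basis $b_1,\dots,b_l$ in which $Q$ has constant diagonal. The set then contains all $\pm c\sqrt l\,b_k$. Take $x=\sqrt l\,b_k$ and $\theta=\pm c\sqrt l\,b_k$, with $k$ and the sign uniform and independent. Lemma~\ref{lem:ar}(b) shows that the S-procedure fails for $c\ge1/l$. It thus loses a factor of at least $\sqrt l/2$ in the noise level. The net has exponentially many elements, in line with the logarithmic gaps in \cite{nrt}.

\subsection{Limits of polynomial-time design}
The following proposition explains the form of our theorems. Part (b) is in the spirit of the hardness results in \cite{nemirovski}.

\begin{proposition}\label{prop:hard}
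There is an $\eps_0>0$ for which the following holds for rational data and polyhedral $\mathcal N$. It is NP-hard to distinguish data for which \eqref{eq:lyap} has a solution with inverse-polynomial margin on $\Sigma^{\eps_0}$ from
\begin{itemize}
\item[(a)] data that are not informative for quadratic stabilization, even if $p=m=1$;
\item[(b)] data that are not informative for stabilization, if $l=m=1$ and $p$ is part of the input.
\end{itemize}
\end{proposition}
\begin{proof}
Consider 3-CNF formulas in $k$ variables, with three distinct variables per clause and five clauses per variable. For some $c>0$ it is NP-hard to distinguish satisfiable formulas from those for which every assignment falsifies at least a fraction $c$ of the clauses \cite{feige}. By taking disjoint copies we may assume that $d:=3k$ is a square.

Encode variable $i$ by the product $s_{3i-2}s_{3i-1}s_{3i}$ of three signs. A clause then involves a set $\mathcal I$ of nine coordinates. Let $\mathcal Q$ consist of all $s\in[-1,1]^d$ with $\sum_{j\in\mathcal I}\sigma_js_j\le7$ for every clause and every sign pattern $\sigma$ on $\mathcal I$ that falsifies it. Note that $0\in\mathcal Q$.

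If the formula is satisfiable, a uniformly random encoding $s$ of a fixed satisfying assignment lies in $\mathcal Q$. It satisfies $|s|^2=d$, $\E s=0$ and $\E ss^\top=I$.

In the other case, take any $s\in\mathcal Q$ and round it to signs. At least $5ck/3$ clauses are falsified, and each has $\sum_{j\in\mathcal I}(1-|s_j|)\ge2$. Each coordinate belongs to five clauses, so $|s|^2\le\sum_j|s_j|\le(1-2c/9)d$. For suitable constants $\eps_0,c'>0$ we then have $|s|^2\le(1-c')d$ on the enlargement $\mathcal Q^{\eps_0}$.

For (a), let $l=d$ and $\Sigma=\{\theta=s/l\mid s\in\mathcal Q\}$. Lemma~\ref{lem:ar}(b) with $x=s$ covers the first case, and Lemma~\ref{lem:ar}(a) covers the second.

For (b), let $p=d+1$, and let $\Sigma$ consist of the systems
\[
y(t)=\frac1{\sqrt d}\begin{bmatrix}0&s^\top\\s&0\end{bmatrix}y(t-1)+e(t),\qquad s\in\mathcal Q.
\]
In the first case, one of them has the uncontrollable eigenvalue $1$. In the second case, the coefficient matrices have norm at most $\sqrt{1-c'}$ on $\Sigma^{\eps_0}$. So $P=I$ and $L=0$ solve \eqref{eq:lyap} with margin $\min(c'/2,n^{-1/2})$.
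\end{proof}

\section{Concluding remarks}
We have studied output-feedback design from input-output data with an arbitrary compact convex cross-covariance bound. Informativity for quadratic stabilization always leads to a stabilizing controller after finitely many convex programs. For a fixed number of outputs their number is polynomial, given a margin on an enlarged set of systems, and the same holds for $\mathcal H_\infty$ and $\mathcal H_2$ control. For stabilization with one output, a margin on the set of compatible systems itself suffices. The bounds are worst-case counts in exact arithmetic, and their exponents have not been optimized. A finite-precision analysis, a numerical study and the best dependence on $\eps$ for several outputs remain open.

\end{document}
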